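# Tree Gibbs: A Sharp Accuracy Threshold for Local and Asynchronous Gibbs Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs sampling is often parallelized by letting workers resample variables from stale copies of the state, which biases the output. Existing guarantees control marginals, Lipschitz functions and low-degree polynomials under Dobrushin-type conditions. They leave open whether the output is an accurate sample in total variation. We answer this question with the computation trees that Tyurin and Sivtsov introduced for SGD. Consider a model on $n$ variables with bounded interaction norm and approximate tensorization of entropy. We prove that (i) every sampler whose tree distance is at most $R$ converges to within $O(R^2/n)$ of the target in KL divergence, and (ii) this order cannot be improved, for any fixed schedule that misses $\Theta(R)$ writes per step on average. The worst-case threshold for accuracy in total variation is $R\asymp\sqrt n$. The upper bound covers inconsistent reads, local steps, and models outside Dobrushin's regime, such as the high-temperature Sherrington–Kirkpatrick model.

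## 1 Introduction

Gibbs sampling is a basic tool of inference in graphical models. On large models it is often run without locks, or with only occasional synchronization (Newman et al., 2009; Smola & Narayanamurthy, 2010). The resulting process is not a Markov chain on configurations, and it does not preserve the target distribution.

We consider sampling from a positive distribution $\pi$ on $\mathcal S^n$, where $\mathcal S$ is a finite subset of the unit ball of $\mathbb R^q$. Write $\pi_i(\cdot\mid x)$ for the law of site $i$ given the other coordinates $x_{-i}$. The goal is to output a configuration whose law $\nu$ satisfies $\mathrm{TV}(\nu,\pi)\le\varepsilon$. Our first assumption plays the role of smoothness. Here $\|\cdot\|$ is the operator norm and $L>0$ need not be small.

**Assumption 1.1.** One of the following holds.

(a) *Pairwise models.* $\pi(x)\propto\exp\big(\tfrac12\langle x,Jx\rangle+\sum_i b_i(x_i)\big)$, where $J\in\mathbb R^{nq\times nq}$ is symmetric with zero diagonal blocks, $\|J\|\le L$, and the $b_i$ are arbitrary.

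(b) *General models.* $\mathcal S=\{e_1,\dots,e_q\}$ and $\|\Gamma\|\le L$. Here $\Gamma_{ij}$ is the maximum of $|\log\pi_i(s\mid x)-\log\pi_i(s\mid y)|$ over $s$ and over $x,y$ that differ only at site $j$.

The role of the squared gradient norm is played by

$$G(\nu):=\sum_{i=1}^n\mathbb E_{x\sim\nu}\,\mathrm{KL}\big(\nu_i(\cdot\mid x)\,\|\,\pi_i(\cdot\mid x)\big).$$

Our second assumption is needed only for global convergence.

**Assumption 1.2** (Approximate tensorization of entropy). There is $C\ge1$ such that $\mathrm{KL}(\nu\|\pi)\le C\,G(\nu)$ for all $\nu$.

### 1.1 Related work

**One worker and optimal mixing.** Under Assumption 1.2, each step of sequential random-scan Gibbs sampling contracts the KL divergence by a factor $1-1/(Cn)$. The assumption holds with $C=O(1)$ for weakly dependent models (Caputo et al., 2015) and for spectrally independent models with bounded degrees and marginals (Chen et al., 2021). It also holds for Ising models with $\lambda_{\max}(J)-\lambda_{\min}(J)\le1-\Omega(1)$ (Anari et al., 2022; Chen & Eldan, 2022; Lee, 2024). With high probability, this includes the Sherrington–Kirkpatrick (SK) model at inverse temperature below $1/4$.

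**Many workers and stale reads.** Johnson et al. (2013) analyzed block-parallel Gibbs sampling for Gaussian targets. For discrete models, De Sa et al. (2016) showed that asynchronous (Hogwild) Gibbs sampling is biased, and replaced total variation by a distance that tests only a few variables. Under Dobrushin's condition and expected delay $\tau$, their error for events on $k$ variables is $O(k\tau/n)$. They also treat such events under bounded total influence.

Daskalakis et al. (2018) asked what happens to functions of all the variables. Under Dobrushin's condition, they coupled the asynchronous and sequential samplers within expected Hamming distance $O(\tau\log n)$, and they bounded the bias of polynomials.

Neither result gives a total variation bound that tends to zero with $n$, even for $\tau=1$, and we know of no later result that does. Neither applies to the SK model, whose total influence has order $\sqrt n$.

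A separate line of work obtains accurate parallel samplers by changing the algorithm (Liu & Yin, 2022; Lee, 2024; Chen et al., 2025). These methods can have much smaller depth, but they require coordinated correction or simulation steps. We study the uncorrected sampler.

**Computation trees.** Tyurin and Sivtsov (2025) represent a distributed SGD method by a tree and unroll its updates along a main branch. They bound the convergence rate through one parameter: the largest tree distance between the point being updated and the point where the update was computed. We borrow this representation, the form of their three conditions, and their strategy of paying for staleness with the descent of the preceding steps. Their paper does not consider sampling.

This leaves three questions. *Can a Gibbs sampler with stale reads be accurate in total variation? How much staleness does it tolerate? Is Dobrushin's condition needed?*

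### 1.2 Contributions

♠ **One guarantee for every tree (Section 2).** For fixed $L,q,C$, any sampler with tree distance at most $R$ reaches KL error $O(R^2/n)$. It is therefore accurate in total variation when $R=o(\sqrt n)$. Without Assumption 1.2, the same bound holds for the time average of $G$.

♣ **Local and asynchronous methods (Section 3).** The result applies to Hogwild, minibatch, local and partitioned Gibbs samplers.

♦ **A matching lower bound (Section 4).** On one simple high-temperature model, every fixed schedule that misses $\bar R$ writes per step has KL error $\Omega(\bar R^2/n)$. Its total variation error tends to one when $\bar R/\sqrt n\to\infty$.

## 2 Tree Gibbs: A Common Description of Parallel Gibbs Samplers

A *write* is a pair $(i,s)$, and applying it sets site $i$ to the value $s$. Writes made at different steps are regarded as distinct.

> **Algorithm 1: Tree Gibbs**
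>
> Start with a root $x^0\in\mathcal S^n$. Repeat either operation:
>
> 1. Choose a node $z$, called the *view*. Draw a uniform site $i$ and a value $s\sim\pi_i(\cdot\mid z)$, creating the write $(i,s)$.
> 2. Choose a node $y$ and a write not yet used on the path to $y$. Apply the write to $y$ and attach the result as a child of $y$.

**Example.** Two workers each take two Gibbs steps from $x^0$ on private copies. This creates two side branches. A server then applies the four writes to $x^0$, one worker after the other, which creates a path $x^0,\dots,x^4$. The last write is applied to $x^3$, but it was computed at a view that misses both writes of the first worker.

### 2.1 Main theoretical result on sampling accuracy

The next two definitions adapt those of Tyurin and Sivtsov (2025).

**Definition 2.1.** A *main branch* is a path $x^0,x^1,\dots$ from the root. Its $k$-th write $(i_k,s_k)$ turns $x^k$ into $x^{k+1}$. We denote by $z^{k,i}$ the view used for this write if $i_k=i$.

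**Definition 2.2.** The set of writes on the path from the root to $y$ is $\mathrm{repr}(y)$. The tree distance $\mathrm{dist}(y,z)$ is the larger of the two path lengths from $y$ and $z$ to their closest common ancestor.

Let $\nu_k$ be the law of $x^k$, and let $D_k:=\mathrm{KL}(\nu_k\|\pi)$.

**Theorem 2.3 (Main Theorem).** *Let Assumption 1.1 hold, and let $R\in\{1,\dots,n\}$. Consider a main branch and a filtration $(\mathcal F_k)$ such that $x^0$, the writes before step $k$, and the views $z^{k,1},\dots,z^{k,n}$ are $\mathcal F_k$-measurable. Suppose that for all $k$ and $i$:*

**Condition 1:** *The site $i_k$ is uniform and independent of $\mathcal F_k$. Given $\mathcal F_k$ and $i_k=i$, the value $s_k$ has law $\pi_i(\cdot\mid z^{k,i})$. In case (a), the view $z^{k,i}=z^k$ does not depend on $i$.*

**Condition 2:** $\mathrm{repr}(z^{k,i})\subseteq\mathrm{repr}(x^k)$.

**Condition 3:** $\mathrm{dist}(x^k,z^{k,i})\le R$.

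*Then there is a constant $c$, depending only on $L$ and $q$, such that for all $K\ge1$,*

$$\frac1K\sum_{k=0}^{K-1}G(\nu_k)\le\frac{(n+cR)D_0}{K}+\frac{cR^2}{n}.\tag{1}$$

*If Assumption 1.2 also holds, then*

$$D_K\le c\exp\Big(-\frac{K}{C(n+cR)}\Big)D_0+\frac{c\,CR^2}{n}.\tag{2}$$

**Condition 1.** The scheduler may choose views adversarially, using the whole committed history. In case (b) it may also use the site being updated. It may not bias which site is updated next, or select writes by their values.

**Conditions 2 and 3.** These imply that a view agrees with $x^k$ outside the sites of the last $R$ writes. The proof uses no other consequence of them.

**Corollary 2.4.** *In the setting of (2), $\mathrm{TV}(\nu_K,\pi)\le\varepsilon$ whenever*

$$R\le\varepsilon\sqrt{n/(cC)}\qquad\text{and}\qquad K\ge C(n+cR)\log(cD_0/\varepsilon^2).$$

*Proof.* We have $D_K\le2\varepsilon^2$. Apply Pinsker's inequality. ∎

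Suppose that Condition 3 holds throughout the run only with probability $1-\varepsilon'$. Then the total variation bound increases by at most $\varepsilon'$. Indeed, replacing each offending view by $x^k$ gives a process that satisfies the conditions and agrees with the original until the first violation.

**Proof novelties.** Comparing each stale update with an exact one gives a KL error of order $R$, which says nothing about total variation. We gain a factor $R/n$ by showing that the current configuration reveals little about which sites were written recently. Section B.1 explains the argument.

## 3 Algorithms Covered: Summary and Comparison

In this section, the timing of the workers is independent of the sites and values they draw. We include the timing in $\mathcal F_0$, so that sites and values are drawn as Condition 1 requires.

| Method | View | Order on the main branch | Tree distance |
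|---|---|---|---|
| Hogwild Gibbs | each coordinate at most $\tau$ writes old | commit order | $\le\tau$ |
| Minibatch Gibbs | start of the round | any fixed order | $\le B-1$ |
| Local Gibbs | private copy | worker by worker | $\le B-1$ |
| Partitioned Gibbs | own block current, others frozen | order of the site draws | $\le B-1$ |

**Hogwild Gibbs.** A lock-free read returns $z^k_j=x_j^{k-\tau_{kj}}$ with $\tau_{kj}\le\min\{\tau,k\}$. This configuration may never have existed in memory. It is nevertheless obtained from $x^{\max\{k-\tau,0\}}$ by applying the subsequent writes $t$ with $t<k-\tau_{k,i_t}$. We attach it as a side branch, and Conditions 2 and 3 follow.

**Minibatch Gibbs.** The workers compute $B$ writes at a common view and then apply all of them. The view is an ancestor of $x^k$, at most $B-1$ edges away.

**Local Gibbs.** Each worker runs sequential Gibbs sampling on a private copy. When the workers have taken $B$ steps in total, their lists of writes are concatenated and applied to the shared state. This is the stopping rule of Local SGD in Tyurin and Sivtsov (2025). Every view consists of the round's initial state followed by earlier writes of the same worker, so Conditions 2 and 3 hold.

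**Partitioned Gibbs.** This is a random-scan version of the scheme studied by Johnson et al. (2013). Each worker owns a block of sites. A round draws $B$ independent uniform sites. Each worker processes its own draws in order, keeping the other blocks frozen. The view now depends on $i$, which case (b) permits. The theorem also holds for this method in case (a), as shown in Section B.2.

For fixed $L,q,C$, the last three methods can take $B=\Theta(\varepsilon\sqrt n)$. They then reach total variation error $\varepsilon$ in $O(\varepsilon^{-1}\sqrt n\log(D_0/\varepsilon^2))$ communication rounds.

## 4 Tightness and Guidelines

For even $n$, consider independent pairs of spins:

$$\pi(x)\propto\exp\Big(\beta\sum_{a=1}^{n/2}x_{2a-1}x_{2a}\Big),\qquad x\in\{\pm1\}^n,\quad\tanh\beta=\tfrac13.\tag{3}$$

Here $\|J\|=\beta$ and $\lambda_{\max}(J)-\lambda_{\min}(J)=\log2<1$. Both assumptions hold with absolute constants, and so does Dobrushin's condition.

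**Theorem 4.1.** *Consider (3) with $n\ge100$, a fixed $x^0$, and $R\le n/2$. Fix any deterministic sets $M_k\subseteq\{\max\{k-R,0\},\dots,k-1\}$. Let $z^k$ be obtained from $x^0$ by applying, in order, the writes before step $k$ that are not in $M_k$. For $K\ge n\log n$, let $\bar R$ be the average of $|M_k|$ over $K-n/2\le k<K$. If $\bar R\ge1$, then*

$$D_K\ge\frac{\bar R^2}{10^4\,n}\qquad\text{and}\qquad\mathrm{TV}(\nu_K,\pi)\ge1-\frac{10^5\,n}{\bar R^2}.$$

Constant delay gives $\bar R=R$. Thus the term $R^2/n$ in (2) is optimal, and so is the range $R=o(\sqrt n)$ in Corollary 2.4.

The two theorems suggest a simple rule. If an accurate joint sample is needed, keep the tree distance well below $\sqrt n$. If a small KL error per site is enough, any $R=o(n)$ suffices. In both ranges, the exponential rate in (2) matches the sequential rate $1/(Cn)$ up to a factor $1+o(1)$.

Our result has limitations. The constant $c$ is exponential in $L$ and $q$, and we have not optimized it. Hard constraints are excluded, since two concurrent writes can then create a forbidden configuration and make the KL divergence infinite. Unlike the earlier work, we need a bound on the maximum staleness, at least with high probability. Finally, the threshold is a worst case over models, and particular models may tolerate more.

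## A Notation and Standard Tools

A vector $v\in\mathbb R^{nq}$ has blocks $v_j\in\mathbb R^q$. We write $|v_j|$ and $\|v\|$ for the Euclidean norms, and $\|A\|_F$ for the Frobenius norm. Throughout,

$$h:=R/n,\qquad m:=R^2/n=nh^2,\qquad p(k):=\max\{k-R,0\}.$$

Note that $h\le m$. The *window* at step $k$ is $\omega^k:=(i_{p(k)},\dots,i_{k-1})$. For a sequence $\omega$ of sites, $S(\omega)$ is the set of its entries. A vector $d\in\mathbb R^{nq}$ is *carried by* $\omega$ if $|d_j|\le2$ for $j\in S(\omega)$ and $d_j=0$ otherwise.

Besides the chain rule and convexity of KL, we use four standard facts. For (T1)–(T3), see Boucheron et al. (2013); (T3) is a special case of their Theorem 6.19.

**(T1)** $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^F$.

**(T2)** (Efron–Stein.) If $f$ is a function of independent variables and $f_t$ does not depend on the $t$-th variable, then $\mathrm{Var}f\le\sum_t\mathbb E(f-f_t)^2$.

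**(T3)** If, in the same setting, $0\le f_t\le f$ and $\sum_t(f-f_t)^2\le\alpha f$ with $\alpha>0$, then $\log\mathbb Ee^{f/\alpha}\le2\,\mathbb Ef/\alpha$.

**(T4)** (Maurer, 2016.) For maps $\psi_t$ into $\mathbb R^q$ and independent random signs,
$$\mathbb E\sup_u\sum_t\epsilon_t|\psi_t(u)|\le\sqrt2\,\mathbb E\sup_u\sum_{t,l}\epsilon_{tl}\,\psi_t(u)_l.$$

## B Proof of Theorem 2.3

### B.1 Proof technique

The law of $x^{k+1}$ depends on the stale update only through its average given $x^k$. The view differs from $x^k$ only on the sites of the window. If $x^k$ revealed nothing about the window, this average would spread the error over all $n$ sites. Each site would be perturbed by about $h$, at a total KL cost of about $nh^2=m$.

The state does reveal something about the window. Lemma B.2 bounds this information by the decrease of $D_k$ over the last $R$ steps, plus $O(m)$. These decreases telescope along the main branch. This is our counterpart of the cancellation of stale gradients in Tyurin and Sivtsov (2025).

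Conditioning on the current state to gain an order of accuracy is known for Langevin methods (Mou et al., 2022; Das et al., 2023). Bounds in the form of (1) appear for sequential samplers in Balasubramanian et al. (2022) and Liu et al. (2024). The expectation bound in Lemma B.3 follows the approach of Rudelson and Vershynin (2007) to random submatrices.

### B.2 Full proof

For a distribution $\mu$ on $\mathcal S$ and $\delta\in\mathbb R^q$, define the tilt $\mu_\delta(s)\propto\mu(s)e^{\langle\delta,s\rangle}$. After enlarging $L$ by a factor that depends only on $q$, the following property holds.

> **(P)** There is a fixed matrix $M\in\mathbb R^{nq\times nq}$ with $\|M\|\le L$. For each $k$ there are $\mathcal F_k$-measurable vectors $\delta^k$ and $d^k$, with $d^k$ carried by $\omega^k$, such that $\pi_i(\cdot\mid z^{k,i})$ is the tilt of $\pi_i(\cdot\mid x^k)$ by $\delta_i^k$. Moreover, $\eta^k:=Md^k$ satisfies, for all $i$,
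> $$|\delta_i^k|\le|\eta_i^k|,\qquad\big|\mathbb E[\delta_i^k\mid x^k]\big|\le\big|\mathbb E[\eta_i^k\mid x^k]\big|.$$

To verify (P), recall that every view agrees with $x^k$ outside $S(\omega^k)$.

- In case (a), take $M=J$, $d^k=z^k-x^k$ and $\delta^k=\eta^k$.
- In case (b), let $\delta_i^k$ have coordinates $\log\pi_i(s\mid z^{k,i})-\log\pi_i(s\mid x^k)$. Changing one site at a time gives $|\delta_i^k|\le\sqrt q\sum_{j\in S(\omega^k)}\Gamma_{ij}$. Take $M=\frac{\sqrt q}2\,\Gamma\otimes I_q$ and $d_j^k=2e_1$ on $S(\omega^k)$. Both inequalities follow because $\eta_i^k$ is a nonnegative multiple of $e_1$.
- For Partitioned Gibbs in case (a), let $M$ be $J$ with the interactions inside each worker's block set to zero, so that $\|M\|\le2\|J\|$. Let $d^k$ be the round's initial state minus $x^k$. Then $\delta^k=\eta^k$.

From now on we use only (P) and the first two sentences of Condition 1. Note that

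$$\|\delta^k\|^2\le\|\eta^k\|^2\le4L^2R.\tag{4}$$

Also, with $\Lambda(t)=\log\mathbb E_\mu e^{t\langle\delta,s\rangle}$, we have $0\le\Lambda''\le|\delta|^2$. Hence

$$\mathrm{KL}(\mu_\delta\|\mu)=\int_0^1t\Lambda''(t)\,dt\le|\delta|^2/2.\tag{5}$$

**Lemma B.1 (Descent).** *We have $D_{k+1}\le D_k-G(\nu_k)/n+E_k/n$, where*

$$E_k:=\sum_i\mathbb E\,\mathrm{KL}\Big(\mathbb E\big[\pi_i(\cdot\mid z^{k,i})\,\big|\,x^k\big]\,\Big\|\,\pi_i(\cdot\mid x^k)\Big).$$

*Proof.* Condition on $i_k=i$, which is independent of $\mathcal F_k$. Then $x_{-i}^{k+1}=x_{-i}^k$, and the new spin has conditional law $\mathbb E[\pi_i(\cdot\mid z^{k,i})\mid x_{-i}^k]$. By the chain rule, the KL divergence of this law of $x^{k+1}$ from $\pi$ equals

$$\mathrm{KL}\big((\nu_k)_{-i}\|\pi_{-i}\big)+\mathbb E\,\mathrm{KL}\Big(\mathbb E\big[\pi_i(\cdot\mid z^{k,i})\,\big|\,x_{-i}^k\big]\,\Big\|\,\pi_i(\cdot\mid x^k)\Big).$$

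The first term is $D_k$ minus the $i$-th term of $G(\nu_k)$. By convexity, the second is at most the $i$-th term of $E_k$. Average over $i$ and use convexity again. ∎

**Lemma B.2 (Information about the window).** *The mutual information satisfies*

$$I(\omega^k;x^k)\le D_{p(k)}-D_k+2L^2m.$$

*Proof.* For $p(k)\le t\le k$, put $\tilde D_t:=\mathbb E\,\mathrm{KL}(\mathrm{Law}(x^t\mid\omega^k)\|\pi)$. The window is independent of $\mathcal F_{p(k)}$, so $\tilde D_{p(k)}=D_{p(k)}$. At the other end, $\tilde D_k=D_k+I(\omega^k;x^k)$.

Fix $t<k$ in this range. The sites after step $t$ are independent of $\mathcal F_{t+1}$. Therefore, given $\mathcal F_t$ and $\omega^k$, the value $s_t$ still has law $\pi_{i_t}(\cdot\mid z^{t,i_t})$.

Apply the chain rule as in Lemma B.1, conditionally on $\omega^k$. The marginal term is at most $\tilde D_t$ in expectation. By convexity and (5), the conditional term is at most $\frac12\mathbb E|\delta_{i_t}^t|^2$. Since $i_t$ is independent of $\delta^t$, (4) gives

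$$\tilde D_{t+1}\le\tilde D_t+\frac{\mathbb E\|\delta^t\|^2}{2n}\le\tilde D_t+\frac{2L^2R}{n}.$$

Sum over the at most $R$ steps of the window. ∎

**Lemma B.3 (Vectors with nearly random support).** *Let $U$ be uniform on $[n]^r$ with $r\le R$. Let $(\omega,d)$ be random, with $\omega\sim Q$ on $[n]^r$ and $d$ carried by $\omega$. For every fixed matrix $A$ with $nq$ columns,*

$$\mathbb E\|Ad\|^2\le16\|A\|^2\big(m+\mathrm{KL}(Q\|U)\big)+136\,h\|A\|_F^2.$$

*Proof.* Assume $A\ne0$, and define

$$f(\omega):=\sup_{\|u\|\le1}\sum_{j\in S(\omega)}|(A^\top u)_j|.$$

Then $\|Ad\|\le2f(\omega)$. We first work under $U$.

Counting repeated sites can only increase the sum. For fixed $u$, the sum with repetitions has mean at most $h\sum_j|(A^\top u)_j|\le\sqrt m\,\|A\|$. Let $A_{(j,l)}$ denote the columns of $A$. Symmetrization and (T4) give

$$\mathbb E_Uf\le\sqrt m\,\|A\|+2\sqrt2\,\mathbb E\Big\|\sum_{t,l}\epsilon_{tl}A_{(\omega_t,l)}\Big\|\le\sqrt m\,\|A\|+\sqrt{8h}\,\|A\|_F.$$

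Let $f_t$ be the value of $f$ with entry $t$ deleted, and let $u$ attain the supremum for $\omega$. If $\omega_t$ occurs more than once, then $f_t=f$. Otherwise $0\le f-f_t\le|(A^\top u)_{\omega_t}|$. Thus

$$\sum_t(f-f_t)^2\le\sum_{j\in S(\omega)}|(A^\top u)_j|^2\le\min\Big\{\|A\|^2,\ \sum_{j\in S(\omega)}\sum_l\|A_{(j,l)}\|^2\Big\}.$$

The second bound and (T2) give $\mathrm{Var}_Uf\le h\|A\|_F^2$. Hence

$$\mathbb E_Uf^2\le2m\|A\|^2+17h\|A\|_F^2.$$

The first bound gives $\sum_t(f^2-f_t^2)^2\le4\|A\|^2f^2$. Apply (T3) to $f^2$ with $\alpha=4\|A\|^2$, and then (T1):

$$\mathbb E_Qf^2\le2\,\mathbb E_Uf^2+4\|A\|^2\,\mathrm{KL}(Q\|U).$$

Multiplying by four finishes the proof. ∎

**Lemma B.4 (Large errors are rare).** *Let $a:=20L$ and $W:=\sum_i|\eta_i^k|^2\,\mathbf 1\{|\eta_i^k|>a\}$. Then*
$$\mathbb EW\le\max\{1600,\,4\cdot6^q\}\,L^2m.$$

*Proof.* If $h>6^{-q}$, then (4) gives $W\le4L^2m/h\le4\cdot6^qL^2m$. So assume $h\le6^{-q}$. Put $\ell:=\log(1/h)>1$ and $S:=S(\omega^k)$.

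We first claim that for $y\ge0$,

$$\log\big(1+h(e^y-1)\big)\le hy+y^2/\ell.\tag{6}$$

For $y\ge\ell$, the left side is at most $y\le y^2/\ell$. For $y\le\ell$, use that $(e^y-1-y)/y^2$ is increasing. This gives $h(e^y-1-y)\le he^\ell y^2/\ell^2\le y^2/\ell$, and (6) follows.

The window is uniform, so $\mathbb P(T\subseteq S)\le h^{|T|}$ for every set $T$ of sites. Let $w\in\mathbb R_+^n$ satisfy $\|w\|\le L$, and let $\lambda\ge0$. Expanding the product over subsets and using (6),

$$\mathbb E\prod_{j\in S}e^{\lambda w_j}\le\prod_{j=1}^n\big(1+h(e^{\lambda w_j}-1)\big)\le\exp\big(\lambda L\sqrt m+\lambda^2L^2/\ell\big).$$

Chernoff's bound gives, for $t\ge0$,

$$\mathbb P\Big(\sum_{j\in S}w_j\ge L\sqrt m+Lt\Big)\le h^{t^2/4}.\tag{7}$$

Suppose that $W\ge ra^2$ for an integer $r\ge\max\{m,1\}$. By (4), $r\le n$. Some set $T$ of exactly $r$ sites then has $\sum_{i\in T}|\eta_i^k|^2\ge ra^2$. Indeed, take $r$ of the sites counted in $W$, or take all of them and add others.

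For each such $T$, fix a $\frac12$-net of size at most $5^{qr}$ in the unit sphere of vectors supported on $T$. Some net point $u$ satisfies $\langle u,Md^k\rangle\ge10L\sqrt r$. With $w_j=|(M^\top u)_j|$, this implies

$$\sum_{j\in S}w_j\ge5L\sqrt r\ge L\sqrt m+4L\sqrt r.$$

Take a union bound over $T$ and $u$. By (7) and $e\,5^qh^2\le\frac12$,

$$\mathbb P(W\ge ra^2)\le\Big(\frac{en}r\Big)^r5^{qr}h^{4r}=\Big(\frac{e\,5^qh^2m}{r}\Big)^r\le m\,2^{-r}.$$

Either $W=0$ or $W>a^2$, so $W\le2a^2\lfloor W/a^2\rfloor$. At most $m$ positive integers lie below $m$. Therefore

$$\mathbb EW\le2a^2\sum_{r\ge1}\mathbb P(W\ge ra^2)\le4a^2m=1600L^2m.\qquad∎$$

**Lemma B.5 (Mixtures of tilts).** *For any distribution $\mu$ on $\mathcal S$, any bounded random $\delta\in\mathbb R^q$ and any $a>0$,*

$$\mathrm{KL}(\mathbb E\mu_\delta\|\mu)\le25\big(|\mathbb E\delta|^2+e^{4a}v^2+w\big),$$

*where $v:=\mathbb E\min\{|\delta|^2,a^2\}$ and $w:=\mathbb E\,|\delta|^2\mathbf 1\{|\delta|>a\}$.*

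*Proof.* Let $\theta:=\mathbb P(|\delta|>a)$. If $\theta\ge\frac12$, then $\mathbb E|\delta|^2\le a^2(1-\theta)+w\le2w$, and convexity with (5) suffices.

Suppose $\theta<\frac12$, and put $\delta':=\delta\,\mathbf 1\{|\delta|\le a\}$. Split the mixture according to whether $|\delta|>a$. Bound the large part by (5) and the other part by the $\chi^2$ divergence. This gives

$$\mathrm{KL}(\mathbb E\mu_\delta\|\mu)\le\frac w2+\frac1{1-\theta}\sum_s\mu(s)\Big(\mathbb E\frac{\mu_{\delta'}(s)}{\mu(s)}-1\Big)^2.\tag{8}$$

Consider $\rho(t):=\mu_{t\delta'}(s)/\mu(s)$ on $[0,1]$, and define $\Lambda$ as in (5) with $\delta'$ in place of $\delta$. Then $\rho(0)=1$ and $\rho'(0)=\langle\delta',s-\bar s\rangle$, where $\bar s$ is the mean of $\mu$. Moreover,

$$|\rho''|=\rho\,\big|(\langle\delta',s\rangle-\Lambda')^2-\Lambda''\big|\le4e^{2a}|\delta'|^2.$$

Taylor's formula and $|\mathbb E\delta'|\le|\mathbb E\delta|+\sqrt w$ give

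$$|\mathbb E\rho(1)-1|\le2\big(|\mathbb E\delta|+\sqrt w+e^{2a}v\big).$$

Its square is at most $12(|\mathbb E\delta|^2+w+e^{4a}v^2)$. Substitute this into (8). ∎

*Proof of Theorem 2.3.* We first bound $E_k$. Condition on $x^k=x$, take $a=20L$, and define

$$\kappa(x):=\mathrm{KL}\big(\mathrm{Law}(\omega^k\mid x)\,\|\,U\big),\qquad g:=\mathbb E[\eta^k\mid x],\qquad v_i:=\mathbb E\big[\min\{|\eta_i^k|^2,a^2\}\mid x\big].$$

Then $\mathbb E\kappa(x^k)=I(\omega^k;x^k)$. Apply Lemma B.5 at each site and use (P):

$$E_k\le25\,\mathbb E\Big[\|g\|^2+e^{4a}\sum_iv_i^2+W\Big].\tag{9}$$

We bound the first two terms by applying Lemma B.3 conditionally on $x$. For the first, assume $g\ne0$ and take the row vector $A=g^\top M/\|g\|$. It has $\|A\|_F=\|A\|\le L$. Since $h\le m$,

$$\|g\|^2\le\mathbb E\big[\|Ad^k\|^2\mid x\big]\le152L^2\big(m+\kappa(x)\big).$$

For the second, let $A$ be $M$ with its $i$-th block of rows multiplied by $\sqrt{v_i}$. Then $\|A\|\le aL$. By (4), $\|A\|_F^2\le qL^2\sum_iv_i\le4qL^4R$. Thus

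$$\sum_iv_i^2\le\mathbb E\Big[\sum_iv_i|\eta_i^k|^2\,\Big|\,x\Big]=\mathbb E\big[\|Ad^k\|^2\mid x\big]\le16a^2L^2\big(m+\kappa(x)\big)+544\,qL^4m.$$

Lemma B.4 bounds the third term of (9). We conclude that $E_k\le c_1\big(m+I(\omega^k;x^k)\big)$ for some $c_1=c_1(L,q)\ge1$. With $c_2:=c_1(1+2L^2)$, Lemmas B.1 and B.2 give

$$D_{k+1}\le D_k-\frac{G(\nu_k)}n+\frac{c_1}n\big(D_{p(k)}-D_k\big)+\frac{c_2m}n.\tag{10}$$

Since $\sum_{k<K}(D_{p(k)}-D_k)\le RD_0$, summing (10) proves (1).

For (2), use $G(\nu_k)\ge D_k/C$ and set

$$\lambda:=\frac1{C(n+2c_1R)},\qquad\Phi:=\sum_{k<K}e^{\lambda k}D_k.$$

We have $\sum_{k<K}e^{\lambda k}D_{p(k)}\le e^{\lambda R}(RD_0+\Phi)$. Multiply (10) by $e^{\lambda k}$, sum over $k<K$, and use $R\le n$:

$$e^{-\lambda}\big(\Phi-D_0+e^{\lambda K}D_K\big)\le\Big[1-\frac{1/C-c_1(e^{\lambda R}-1)}n\Big]\Phi+c_1e^{\lambda R}D_0+\frac{c_2m}n\cdot\frac{e^{\lambda K}}{e^\lambda-1}.$$

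Because $\lambda\le\lambda R\le\frac12$, we have $e^{\lambda R}-1\le2\lambda R$. The bracket is therefore at most $1-\lambda\le e^{-\lambda}$, and the terms with $\Phi$ can be dropped. Using $1/(1-e^{-\lambda})\le2/\lambda$, we obtain

$$D_K\le(1+3c_1)\,e^{-\lambda K}D_0+2c_2(1+2c_1)\,Cm.$$

This proves (2). ∎

## C Proof of Theorem 4.1

Let $Y_a:=x_{2a-1}x_{2a}$ and $Y:=\sum_aY_a$. Under $\pi$, the $Y_a$ are independent signs with mean $\frac13$, so $\mathbb E_\pi Y=n/6$. We show that missed writes lower this mean at $x^K$.

**One pair.** Condition on all the sites $i_0,\dots,i_{K-1}$. The sets $M_k$ are deterministic, so different pairs then evolve independently. Suppose the last write to pair $a$ occurs at step $k$, and let $i'$ be the partner of $i_k$. The value $s_k$ has conditional mean $z_{i'}^k/3$. Hence

$$\mathbb E[Y_a\mid\text{sites}]=\tfrac13\,\mathbb E[z_{i'}^kx_{i'}^k\mid\text{sites}]\le\tfrac13.$$

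Call a pair *collided* if it receives exactly two writes in the last $n$ steps, at different sites and at times $j<k$ with $j\in M_k$. For such a pair, $x_{i'}^k=s_j$, while $z_{i'}^k$ is determined before step $j$. Given the past, $s_j$ takes each value with probability at least $\frac13$. Thus $\mathbb E[z_{i'}^kx_{i'}^k\mid\text{sites}]\le\frac13$, and $\mathbb E[Y_a\mid\text{sites}]\le\frac19$.

Let $N$ count the collided pairs and $N_0$ the pairs that are never written. Then

$$\mathbb E[Y\mid\text{sites}]\le\frac n6-\frac29N+\frac23N_0.\tag{11}$$

**Counting collisions.** Fix $k\in[K-n/2,K)$ and $j\in M_k$. Since $R\le n/2$, both steps are among the last $n$. They form a collision with probability $\frac1n(1-\frac2n)^{n-2}\ge e^{-2}/n$. Each collided pair determines its $(j,k)$, so

$$\mathbb EN\ge\frac{\bar R}{2e^2}\ge\frac{\bar R}{15}.$$

Also, $\mathbb EN_0\le\frac n2e^{-2K/n}\le\frac1{2n}$.

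**KL divergence.** By (11), $n\ge100$ and $\bar R\ge1$,

$$\mathbb E_\pi Y-\mathbb E_{\nu_K}Y\ge\frac{2\bar R}{135}-\frac1{3n}\ge\frac{\bar R}{100}.$$

Hoeffding's lemma gives $\log\mathbb E_\pi e^{\lambda(n/6-Y)}\le\lambda^2n/4$. By (T1), $D_K\ge\lambda\bar R/100-\lambda^2n/4$ for all $\lambda\ge0$. Optimizing over $\lambda$ yields $D_K\ge\bar R^2/(10^4n)$.

**Total variation.** Consider the event $\mathcal E:=\{Y\le n/6-\bar R/300\}$. Since $\mathrm{Var}_\pi Y\le n/2$, Chebyshev's inequality gives $\pi(\mathcal E)\le45000\,n/\bar R^2$.

The count $N$ depends on $n$ independent sites, and changing one site changes it by at most two. Hence $\mathrm{Var}N\le n$, and $\mathbb P(N<\bar R/30)\le900\,n/\bar R^2$. Also, $\mathbb P(N_0>0)\le1/(2n)\le n/\bar R^2$.

Outside these two events, (11) gives $\mathbb E[Y\mid\text{sites}]\le n/6-2\bar R/300$. Moreover, $\mathrm{Var}(Y\mid\text{sites})\le n/2$. Chebyshev's inequality now gives $\nu_K(\mathcal E)\ge1-45901\,n/\bar R^2$. Therefore

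$$\mathrm{TV}(\nu_K,\pi)\ge\nu_K(\mathcal E)-\pi(\mathcal E)\ge1-\frac{10^5\,n}{\bar R^2}.\qquad∎$$
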